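# Stagewise Gradient Pursuits Match Orthogonal Matching Pursuit for Large Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gradient pursuits replace the least squares problem in each iteration of Orthogonal Matching Pursuit (OMP) by a single gradient or conjugate gradient step. Their stagewise versions also select many elements at once. We determine what these shortcuts cost for an $M\times N$ Gaussian matrix with $M/N\to\delta\in(0,1)$, a fixed signal with bounded entries, and either no noise or Gaussian noise. While at most $TN$ elements are selected, for any fixed $T<\delta$, Gradient Pursuit and Conjugate Gradient Pursuit have exactly the limiting residual curve of OMP and the same limiting distribution of detected coefficients. Without noise, they have the same phase transition for vanishing mean squared error. The stagewise weak versions approach these limits as the weakness parameter tends to one. If the threshold is computed from the unselected elements, any prescribed accuracy is reached with $O(\log N)$ applications of the matrix, where OMP uses order $N$. With batches of fixed size, a bounded number of applications suffices.

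**Index Terms**—Sparse approximation, Orthogonal Matching Pursuit, Gradient Pursuit, stagewise selection, phase transition, compressed sensing.

## I. INTRODUCTION

Given $\mathbf x\in\mathbb R^M$ and $\Phi\in\mathbb R^{M\times N}$ with $N>M$, we look for a sparse $\hat{\mathbf y}$ such that $\Phi\hat{\mathbf y}$ is close to $\mathbf x$. Orthogonal Matching Pursuit (OMP) [1] selects one column per iteration and then solves a least squares problem. Blumensath and Davies proposed to replace the least squares solution by one directional update [2], and to select all columns whose correlation with the residual is within a factor $\alpha$ of the largest [3], [4]. In their experiments, the directional updates lost little against OMP. This paper asks whether anything is lost in the limit of large problems, and how many iterations can be saved.

Existing guarantees do not decide this. The analysis in [4] extends that of Tropp and Gilbert [5]. For a $K$-sparse signal, it shows that order $\alpha^{-2}K\log N$ measurements prevent wrong selections during the first $K$ iterations. Fletcher and Rangan [6] improved the constant in [5] by relating the correlations of wrong elements to Brownian motion. Zhang [7] and Foucart [8] allow wrong selections and use restricted isometries, but their results concern exact projections and give only sufficient conditions. The large system analysis of Stagewise OMP [9] treats a fixed number of stages, also with exact projections.

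Empirical phase transitions are measured with $K$ and $M$ proportional to $N$. In that regime, wrong selections are frequent, and performance depends on the distribution of the coefficients [10]. We work in this regime, with Gaussian matrices, bounded signals and at most $TN$ selected elements, where $T<\lim M/N$. We prove the following.

1. One gradient or conjugate gradient step per iteration gives the same limiting residual and detection statistics as full orthogonalisation.
2. Stagewise weak selection changes these statistics by an amount that vanishes as $\alpha\to1$, even though a single iteration may select a positive fraction of all columns.
3. For fixed $\alpha<1$ close to one, and with the threshold computed from the unselected columns, this takes $O(\log N)$ iterations.

The main obstacle is that the part of the residual left by an inexact update depends on the whole history of the algorithm. It could therefore favour exactly those columns that are about to be selected. We exclude this with a decoupling inequality that applies to correct columns as well as wrong ones, and that needs no measurement noise.

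### A. Paper Overview

Section II defines the algorithms, and Section III states the main results. Section IV presents the three ingredients of the analysis: a Brownian representation, the decoupling inequality, and a uniqueness theorem for the limit equations. The longer proofs are in the appendices.

### B. Notation

The columns of $\Phi$, also called elements, are $\phi_1,\dots,\phi_N$. The sub-matrix indexed by $\Gamma$ is $\Phi_\Gamma$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

After iteration $n$, the selected set is $\Gamma_n$, the estimate is $\hat{\mathbf y}_n$ and the residual is $\mathbf r_n$. We write
$$\mathbf r_n=\boldsymbol\rho_n+\mathbf e_n,$$
where $\boldsymbol\rho_n$ is the least squares residual of $\mathbf x$ on $\Phi_{\Gamma_n}$ and $\mathbf e_n$ lies in the span of $\Phi_{\Gamma_n}$.

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Positive constants $c,C$ may change from line to line. They may depend on the model and on the numbers $T,\varepsilon$ introduced below, but not on $N$, $\alpha$ or the algorithm.

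## II. THRESHOLD GRADIENT PURSUITS

Start from $\Gamma_0=\emptyset$, $\hat{\mathbf y}_0=0$ and $\mathbf r_0=\mathbf x$. Unless the residual is zero, iteration $n$ performs three steps.

1. Compute $\mathbf g=\Phi^T\mathbf r_{n-1}$ and a threshold $\lambda_n$.
2. Set $\Gamma_n=\Gamma_{n-1}\cup\{j:|g_j|\ge\lambda_n\}$.
3. Compute $\hat{\mathbf y}_n$, supported on $\Gamma_n$, and $\mathbf r_n=\mathbf x-\Phi\hat{\mathbf y}_n$.

### A. Selection

We consider three rules, with a parameter $\alpha\in[1/2,1]$.

- **S1** $\lambda_n=\alpha\max_j|g_j|$.
- **S2** $\lambda_n=\alpha\max_{j\notin\Gamma_{n-1}}|g_j|$.
- **S3** $\lambda_n$ is the $\lceil(1-\alpha)N\rceil$-th largest of the $|g_j|$ with $j\notin\Gamma_{n-1}$. Here $\alpha<1$.

S1 is the stagewise weak rule of [3], [4]. With exact projections, S1 and S2 coincide. S3 is the selection rule of [11], [12].

### B. Update

We require two properties.

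- **U1** $\hat{\mathbf y}_n$ is a measurable function of the *transcript* $(\mathbf x,\Gamma_1,\dots,\Gamma_n,\Phi_{\Gamma_n})$.
- **U2** $\|\mathbf r_n\|$ is no larger than it would be after an exact line search from $\hat{\mathbf y}_{n-1}$ along $\mathbf g_{\Gamma_n}$.

The gradient update and the exact projection satisfy both. So does the conjugate gradient update, for which U2 is [4, Theorem 2].

A *threshold gradient pursuit* combines one of S1–S3 with any such update. The class contains OMP, Gradient Pursuit and Conjugate Gradient Pursuit, all with $\alpha=1$. It also contains Stagewise Weak OMP and Stagewise Weak Conjugate Gradient Pursuit.

## III. PERFORMANCE ANALYSIS

### A. Measurement Model

The following assumptions hold throughout.

- **M1** $M/N\to\delta\in(0,1)$, and the entries of $\Phi$ are independent standard normal variables.
- **M2** $\mathbf y\in\mathbb R^N$ is deterministic, $|y_j|\le R$ for a fixed $R\ge1$, and the empirical distribution of its entries converges weakly to $\pi$.
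- **M3** $\mathbf x=\Phi\mathbf y+\sigma\sqrt N\,\phi_0$, where $\sigma\ge0$ and $\phi_0$ is an independent standard normal vector. We assume $E_0=\sigma^2+\int y^2d\pi>0$.

Scaling $\Phi$ and $\mathbf x$ by $M^{-1/2}$ gives the usual normalisation and does not change the iterates of the algorithms named above. The choice $\mathbf y=0$ covers the approximation of a generic target.

We treat the noise as a column that cannot be selected, with coefficient $y_0=\sigma\sqrt N$. Fix $T\in(0,\delta)$, and write
$$E(\Gamma)=\sigma^2+\frac1N\sum_{1\le j\le N,\ j\notin\Gamma}y_j^2$$
for the energy not captured by $\Gamma$.

### B. A Common Trajectory

**Theorem 1:** Assume M1–M3. There are numbers $\varrho(t)$ and measures $\pi_t$, for $0\le t\le T$, which depend only on $(\delta,\pi,\sigma)$ and have the following property. For every $\eta>0$ and every continuous function $f$, there is an $\alpha_0<1$ such that any threshold gradient pursuit with fixed $\alpha\ge\alpha_0$ satisfies, w.h.p.,
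$$\left|\frac{\|\mathbf r_n\|^2}{\|\mathbf x\|^2}-\varrho(t)\right|\le\eta,\qquad
\left|\frac1N\sum_{j\notin\Gamma_n}f(y_j)-\int f\,d\pi_t\right|\le\eta \tag{1}$$
simultaneously for all iterations with $t=|\Gamma_n|/N\le T$.

The sum in (1) is over $1\le j\le N$. The proof is in Appendix VI.

The value $\alpha=1$ is allowed for every $\eta$. Hence OMP, Gradient Pursuit and Conjugate Gradient Pursuit have identical limits.

### C. Number of Iterations

Fix $0<\varepsilon<E_0$. Call a set $\Gamma$ *in range* if $|\Gamma|\le TN$ and $E(\Gamma)\ge\varepsilon$. Call iteration $n$ in range if $\Gamma_n$ is. An algorithm leaves the range when it has used its budget of elements or captured nearly all the energy.

**Theorem 2:** Assume M1–M3. There are $\alpha_0<1$ and $C$ such that the following holds w.h.p. for any threshold gradient pursuit with fixed $\alpha\ge\alpha_0$. Each iteration in range is followed by the selection of at most $\varepsilon N$ new elements, and at most $CN$ iterations are in range. If $\alpha<1$, the number of iterations in range is at most
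$$\frac{C\log N}{(1-\alpha)^2}\quad\text{under S2},\qquad 1+\frac{T}{1-\alpha}\quad\text{under S3}.$$

The proof is in Appendix III.

With the recursion of [4], a conjugate gradient iteration needs one application of $\Phi$, one of $\Phi^T$, and $O(N)$ further operations and storage. At any fixed accuracy, rule S2 therefore follows the trajectory of OMP with $O(\log N)$ applications, and rule S3 with a bounded number. OMP applies $\Phi^T$ once per selected element.

The logarithmic bound covers Stagewise Weak OMP as defined in [4]. We do not prove it for rule S1 with inexact updates, where a previously selected element can set the threshold. Theorem 1 does cover that case.

### D. Noiseless Recovery

Put $E(t)=\sigma^2+\int y^2d\pi_t$. As in [13], we measure success by the squared error per coordinate.

**Corollary 1:** Assume M1–M3 with $\sigma=0$, and consider any threshold gradient pursuit.

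1. Suppose $E(T)=0$, and let $\eta>0$. If $\alpha$ is close enough to one, then w.h.p. some iterate with at most $TN$ elements satisfies $\|\hat{\mathbf y}_n-\mathbf y\|^2\le\eta N$. It is reached within the bounds of Theorem 2, for a suitable $\varepsilon$.
2. Suppose $E(T)>0$. If $\alpha$ is close enough to one, then w.h.p. every iterate with at most $TN$ elements satisfies $\|\hat{\mathbf y}_n-\mathbf y\|^2\ge E(T)N/2$.

The boundary between the two cases does not depend on the algorithm. In particular, the first case holds whenever OMP recovers $\mathbf y$ exactly within $TN$ steps w.h.p. The proof is in Appendix VI.

## IV. INGREDIENTS OF THE ANALYSIS

We first record some standard estimates. We have $\|\mathbf x\|^2/N^2\to\delta E_0$ in probability. Moreover, the following event $\Omega$ holds w.h.p.:
$$\|[\phi_0,\Phi]\|\le3\sqrt N,\qquad \|\Phi^T\mathbf v\|\ge c\sqrt N\|\mathbf v\|\ \text{ for all }\mathbf v, \tag{2}$$
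and, for all $|\Gamma|\le TN$,
$$s_{\min}(\Phi_\Gamma)\ge c\sqrt N,\qquad \operatorname{dist}(\mathbf x,\operatorname{span}\Phi_\Gamma)\ge cN\sqrt{E(\Gamma)}. \tag{3}$$

Inequalities (2) hold because the singular values of $\Phi$ lie within $\sqrt M+o(\sqrt N)$ of $\sqrt N$ [14], and likewise with one more column. For (3), take a union bound over at most $2^N$ sets. For $|\Gamma|=k\ge2$, [15, Proposition A.3] gives
$$P\{s_{\min}(\Phi_\Gamma)\le s\}\le\left(\frac{es\sqrt M}{M-k+1}\right)^{M-k+1}.$$
The squared distance in (3) has the law of $NE(\Gamma)\chi^2_{M-k}$, and $P\{\chi_m^2\le cm\}\le(ec)^{m/2}$.

The constants in (2) and (3) do not depend on $\varepsilon$. On $\Omega$, every least squares residual in range has norm between $cN$ and $CN$.

### A. Brownian Representation

List the selected indices as $i_1,i_2,\dots$, ordered by iteration and, within an iteration, by index. Let $S_k=\{i_1,\dots,i_k\}$, and let $k_*$ be the last $k$ for which $S_k$ is in range. If $\boldsymbol\rho$ is the least squares residual for $S_k$, define
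$$\mathbf q_k=N\boldsymbol\rho/\|\boldsymbol\rho\|^2,\qquad \theta_k=\|\mathbf q_k\|^2,\qquad \zeta_k=\langle\phi_{i_k},\mathbf q_{k-1}\rangle .$$

**Lemma 1:** On an enlarged probability space, there are independent standard Brownian motions $B_j$ and random numbers $Y_k$ such that
$$\langle\phi_j,\mathbf q_k\rangle=B_j(\theta_k)+y_jY_k\qquad(k\le k_*,\ j\notin S_k). \tag{4}$$
With errors that tend to zero in probability, uniformly in $k\le k_*$,
$$\theta_k=\frac1{\delta E_0}+\frac1N\sum_{l\le k}\frac{\zeta_l^2}{\delta-l/N}+o(1),\qquad
Y_k=\frac1{E_0}+\frac1N\sum_{l\le k}\frac{y_{i_l}\zeta_l}{E(S_l)}+o(1). \tag{5}$$
For every $a>0$ there is a $c_0>0$ such that, w.h.p., the set
$$\mathcal Q=\{1\le j\le N:|B_j(\theta_k)+y_jY_k|\le a\text{ for all }k\le k_*\}$$
satisfies $\sigma^2+N^{-1}\sum_{j\in\mathcal Q}y_j^2\ge2c_0$.

The Brownian description of wrong elements goes back to [6]. The proof, in Appendix I, uses Gaussian conditioning of the kind found in [9], [16].

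### B. Decoupling

Lemma 1 describes correlations with $\boldsymbol\rho_n$, whereas the algorithm selects using $\mathbf r_n$. To control the difference, define the seminorm
$$\|\phi\|_n=\max_{1\le m\le n}|\langle\phi,\mathbf r_{m-1}\rangle|/\lambda_m,\qquad \|\phi\|_0=0 .$$
It is determined by the transcript, and every unselected column has $\|\phi_j\|_n<1$. Given $c_0>0$, call iteration $n$ *cushioned* if
$$\sigma^2+\frac1N\sum_{1\le j\le N,\ j\notin\Gamma_n,\ \|\phi_j\|_n\le1/2}y_j^2\ge c_0 .$$

**Lemma 2:** There are $c,C$, depending also on $c_0$, with the following property. Fix $n$ and a set $I\subset\{1,\dots,N\}$ of size $1\le k\le cN$. Let $\mathcal H$ be a set of $M\times k$ matrices that depends measurably on the transcript and always has standard Gaussian measure at most $p$. Then
$$P\{\Omega,\ n\text{ is in range and cushioned},\ I\cap\Gamma_n=\emptyset,\ \Phi_I\in\mathcal H\}\le Ne^{Ck}\sqrt p .$$

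Tropp and Gilbert [5] observed that an unselected wrong column can be deleted without changing the run. Deleting a correct column would change $\mathbf x$. The proof in Appendix II compensates by spreading its contribution over many columns that are far from being selected.

**Lemma 3:** Let $h>0$ be small enough, and put $\omega=h\log(e/h)$. There is an $\alpha_0<1$ such that, for fixed $\alpha\ge\alpha_0$, w.h.p. at most $CN$ iterations are in range, and all of them satisfy the following, with constants independent of $h$.

- **T1** $|\Gamma_{n+1}\setminus\Gamma_n|\le hN$ and $\lambda_{n+1}\ge cN$.
- **T2** $\|\mathbf e_n\|^2\le C\omega N^2$.
- **T3** $|\langle\phi_j,\mathbf e_n\rangle|\le\omega^{1/8}N$ for every $j\notin\Gamma_n$ outside a set of at most $C\omega^{1/2}N$ *exceptional* indices. This set does not depend on $n$.

The proof is in Appendix III.

### C. The Limit Equations

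Let $y\sim\pi$, and let $B$ be an independent standard Brownian motion. Let $\theta$ and $Y$ be continuous on $[0,S]$, where $S<\delta$ and $\theta$ is positive and non-decreasing. Put
$$Z(t)=B(\theta(t))+yY(t).$$
A random time $\tau\in[0,S]\cup\{1\}$, defined jointly with $(y,B)$, is a *greedy rule* if it has two properties.

- $P\{\tau\le t\}=t$ for $t\le S$.
- Within some set of probability one, any two outcomes with $\tau<\min(\tilde\tau,S)$ satisfy $|Z(\tau)|\ge|\tilde Z(\tau)|$.

The value $\tau=1$ means that the element is not selected.

**Lemma 4:** For given $\theta$ and $Y$, all greedy rules have the same joint law with $(y,B)$. For each greedy rule there is a deterministic function $b$ such that, almost surely, $|Z(t)|<b(t)$ for $t<\min(\tau,S)$, and $|Z(\tau)|=b(\tau)$ if $\tau<S$.

This is a form of the inverse first passage problem [17]. The proof in Appendix IV uses an argument of Loynes [18].

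A *solution* on $[0,S]$ is a pair $(\theta,Y)$ together with a greedy rule, such that $E(t)=\sigma^2+\mathbb E[y^2;\tau>t]$ is positive on $[0,S]$ and
$$\theta(t)=\frac1{\delta E_0}+\mathbb E\left[\frac{Z(\tau)^2}{\delta-\tau};\tau\le t\right],\qquad
Y(t)=\frac1{E_0}+\mathbb E\left[\frac{yZ(\tau)}{E(\tau)};\tau\le t\right]. \tag{6}$$

**Theorem 3:** Any two solutions on $[0,S]$ have the same $\theta$, the same $Y$ and the same law of $(y,B,\tau)$.

The proof is in Appendix V. The limits in Theorem 1 are
$$\varrho(t)=\theta(0)/\theta(t),\qquad \pi_t=P\{y\in\cdot\,,\ \tau>t\}. \tag{7}$$
If $E(t)$ tends to zero at some $t_0\le T$, then for $t\ge t_0$ we set $\varrho(t)=0$ and let $\pi_t$ be a mass $1-t$ at zero.

## V. DISCUSSION AND CONCLUSION

For large Gaussian problems with bounded signals, the residual curve and the mean squared error phase transition of OMP require neither orthogonalisation nor the selection of one element at a time. It is enough to select by thresholding, in batches that are small compared with $N$, and to follow each batch by an update at least as good as one gradient step. This gives a precise form to the observations in [2]–[4].

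The results compare statistics of the selected sets and do not assert that the sets themselves agree. They hold for a fixed signal, and the value of $\alpha_0$ in Theorem 1 comes from compactness and is not explicit. Extensions to structured matrices with fast transforms, and a logarithmic iteration bound for rule S1 with inexact updates, are left open.

## APPENDIX I
## PROOF OF LEMMA 1

Let $W_k=\operatorname{span}(\mathbf x,\Phi_{S_k})$. Let $\mathcal F_k$ record $\mathbf x$, the indices $i_1,\dots,i_k$, their columns, and the projections of $\phi_0,\dots,\phi_N$ onto $W_k$. By U1, all residuals computed before $i_{k+1}$ is selected are $\mathcal F_k$-measurable, and they lie in $W_k$. Hence $i_{k+1}$ is $\mathcal F_k$-measurable.

We show by induction that, given $\mathcal F_k$, the components $\phi_j^\perp\in W_k^\perp$ with $j\notin S_k$ are independent standard normal vectors conditioned on $\sum_jy_j\phi_j^\perp=0$. The index $0$ is included in these sums.

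For $k=0$, condition on $\mathbf x=\sum_jy_j\phi_j$ and separate the direction of $\mathbf x$ from its orthogonal complement. This gives the claim. It also gives (4), with independent $N(0,\theta_0)$ variables $B_j(\theta_0)$ and
$$Y_0=\frac{N-\sum_jy_jB_j(\theta_0)}{NE(\emptyset)}.$$

For the induction step, let $i=i_{k+1}$, $\nu=\|\phi_i^\perp\|^2$ and $\mathbf w=\phi_i^\perp/\sqrt\nu$. Given $\mathcal F_k$, the variable $\nu$ has the law of
$$\left(1-\frac{y_i^2}{NE(S_k)}\right)\chi^2_{M-k-1}.$$
Thus $\nu=M-k+o(N)$, uniformly in $k<k_*$, w.h.p.

Given also $\phi_i^\perp$, the remaining columns are conditioned on $\sum_jy_j\phi_j^\perp=-y_i\sqrt\nu\,\mathbf w$. Their components along $\mathbf w$ are independent of their components in $W_{k+1}^\perp$. The latter have the law claimed for $k+1$. The former can be written as
$$\langle\phi_j,\mathbf w\rangle=\xi_j-y_j\frac{y_i\sqrt\nu+\sum_{l\notin S_{k+1}}y_l\xi_l}{NE(S_{k+1})},$$
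where the $\xi_j$ are standard normal and independent of each other and of the past. To construct $\xi$, centre the conditioned vector and add an independent normal component in the direction of $(y_j)_{j\notin S_{k+1}}$.

The vector $\mathbf q_k$ is the unique element of $W_k$ that is orthogonal to $\Phi_{S_k}$ and has $\langle\mathbf q_k,\mathbf x\rangle=N$. Therefore
$$\mathbf q_{k+1}=\mathbf q_k-\zeta_{k+1}\mathbf w/\sqrt\nu,\qquad \theta_{k+1}=\theta_k+\zeta_{k+1}^2/\nu .$$
Define the increment of $B_j$ over $[\theta_k,\theta_{k+1}]$ as $\Delta B_j=-\zeta_{k+1}\xi_j/\sqrt\nu$. Then (4) continues to hold with
$$Y_{k+1}-Y_k=\frac{y_i\zeta_{k+1}-\sum_{l\notin S_{k+1}}y_l\Delta B_l}{NE(S_{k+1})}.$$

The length of each interval is known before its increments are drawn. We fill the intervals with independent Brownian bridges, and use fresh increments for selected indices and after $k_*$. This produces independent Brownian motions.

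The terms of $Y_k$ involving the sums $\sum_ly_l\Delta B_l$, together with the corresponding term of $Y_0$, form a martingale. Its predictable variance is at most $\theta_k/(\varepsilon N)$. On $\Omega$ we have $c\le\theta_k\le C$. Stopping before $\theta_k$ exceeds $C$ and applying Doob's inequality proves (5).

Finally, let $\bar Y_k$ be the expression for $Y_k$ in (5) without its error term. By Cauchy–Schwarz,
$$|\bar Y_k-\bar Y_l|\le C|\theta_k-\theta_l|^{1/2}.$$
Hence $Y_k=F(\theta_k)+o(1)$ for some $F$ in a fixed compact family of Hölder functions on $[c,C]$. Cover this family by a finite net of radius $a/(4R)$. For each member $F'$ of the net, the probability that $\sup_{[c,C]}|B+yF'|<a/2$ is bounded below uniformly in $|y|\le R$. The law of large numbers gives the claim about $\mathcal Q$. ∎

## APPENDIX II
## PROOF OF LEMMA 2

Each of S1–S3 has the following invariance property, by U1 and induction over the iterations. If $\mathbf x$ is kept fixed, then deleting unselected columns, or replacing them by vectors with $\|\phi\|_n<1$, leaves the transcript up to iteration $n$ unchanged. Under S3, the batch size is kept fixed when columns are deleted.

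Put $\beta=2R^2k/(c_0N)$, and choose $c$ so that $\beta\le1/8$. Consider an outcome in the event of the lemma.

*Choice of the compensating columns.* Divide $[1/2,1)$ into as many consecutive half-open intervals of length $4\beta$ as fit. There are at least $1/(16\beta)$ and at most $CN$ of them. One of them contains at most $16\beta N$ of the values $\|\phi_j\|_n$. Let $s$ be the midpoint of the first such interval, and define
$$J=\{0\}\cup\{j\notin\Gamma_n\cup I:\|\phi_j\|_n\le s\},\qquad V_J=\sum_{j\in J}y_j^2 .$$
Since iteration $n$ is cushioned, $V_J\ge c_0N/2$.

*The transformation.* Put $\mathbf u=\Phi_I\mathbf y_I$, and let
$$\phi_j'=\phi_j+y_j\mathbf u/V_J\quad(j\in J),\qquad \phi_j'=\phi_j\quad(j\notin J). \tag{8}$$
Then $\mathbf x=\sum_{j\notin I}y_j\phi_j'$, with the index $0$ included.

We have $\|\mathbf u\|_n\le Rk$. The seminorm of each column $j\ge1$ therefore changes by at most $\beta$, and that of each modified column stays below one. By invariance, the transcript is that of the *reduced problem*, which has the columns $\phi'_j$ and coefficients $y_j$ with $j\notin I$. In particular, $\mathcal H$ and $\|\cdot\|_n$ are functions of $(\phi'_j)_{j\notin I}$ alone.

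*Counting the sets $J$.* Among the unselected columns of the reduced problem, $J$ contains all those with $\|\phi'_j\|_n\le s$ and none with $\|\phi'_j\|_n>s+\beta$. At most $16\beta N\le Ck$ columns lie in between. Moreover, by (2), the vector
$$\mathbf z_J=\frac1{V_J}\sum_{j\in J}y_j\phi_j'=\frac1{V_J}\sum_{j\in J\cup I}y_j\phi_j$$
has norm at most $C$.

Call a set $J$ *compatible* with $(\phi'_j)_{j\notin I}$ if it has these properties for one of the midpoints $s$. At most $CN2^{Ck}$ sets are compatible.

*Change of variables.* For fixed $J$, the map (8) is linear with determinant one. The Gaussian density at the original columns equals the density at the primed columns times
$$\exp\big(\langle\mathbf u,\mathbf z_J\rangle-\|\mathbf u\|^2/(2V_J)\big).$$
Split the event according to $J$ and change variables in each part. Its probability is at most
$$\mathbb E\sum_{J\text{ compatible}}\mathbb E_{\Phi_I}\left[\mathbf 1_{\mathcal H}(\Phi_I)\,e^{\langle\mathbf u,\mathbf z_J\rangle}\right],$$
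where $\Phi_I$ is now independent of the reduced problem. By Cauchy–Schwarz, the inner expectation is at most
$$\sqrt p\,\exp(\|\mathbf y_I\|^2\|\mathbf z_J\|^2)\le\sqrt p\,e^{Ck}.$$
Summing over the compatible sets proves the lemma. ∎

## APPENDIX III
## PROOFS OF LEMMA 3 AND THEOREM 2

### A. Deterministic Bounds

Work on $\Omega$ and with iterations in range. Put
$$d_n^2=\|\boldsymbol\rho_{n-1}-\boldsymbol\rho_n\|^2=\|\boldsymbol\rho_{n-1}\|^2-\|\boldsymbol\rho_n\|^2 .$$
The matrices $\Phi_{\Gamma_n}$ have bounded condition numbers. By U2 and the standard contraction of steepest descent, there is a constant $\gamma<1$ such that
$$\|\mathbf e_n\|^2\le\gamma\|\mathbf r_{n-1}-\boldsymbol\rho_n\|^2=\gamma(\|\mathbf e_{n-1}\|^2+d_n^2).$$
Since $\sum_n d_n^2\le\|\mathbf x\|^2$, it follows that
$$\|\mathbf e_n\|\le C\max_{m\le n}d_m,\qquad \sum_n\|\mathbf e_n\|^2+\sum_n\|\mathbf r_n-\mathbf r_{n-1}\|^2\le CN^2. \tag{9}$$

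Iteration $n+1$ can fail to add an element only under S1, and only if the largest correlation is attained in $\Gamma_n$. By (2), that correlation is at least $cN$ and at most $3\sqrt N\|\mathbf e_n\|$. Thus $\|\mathbf e_n\|^2\ge cN$, which by (9) happens at most $CN$ times. Hence at most $CN$ iterations are in range.

Choose $c_1>0$ such that $\|\Phi^T\boldsymbol\rho_n\|\ge2c_1N^{3/2}$ in range. Choose $a>0$ such that $a\|\mathbf x\|^2/N\le c_1N/4$ on $\Omega$. Take $\mathcal Q$ and $c_0$ from Lemma 1. None of these choices involves $h$.

### B. Consequences of Decoupling

With high probability, the following two statements hold for every cushioned iteration $n$ in range.

First, let $\mathbf v$ be $\boldsymbol\rho_n$, $\mathbf e_n$ or, if $n\ge1$, $\mathbf r_n-\mathbf r_{n-1}$. Then every set $I$ of $k$ unselected indices satisfies
$$\|\Phi_I^T\mathbf v\|^2\le Ck\log(eN/k)\|\mathbf v\|^2. \tag{10}$$
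For $k>cN$, this follows from (2). For smaller $k$, apply Lemma 2 with the bound $P\{\chi_k^2>u\}\le2^{k/2}e^{-u/4}$. Then sum over $n$, $k$ and the at most $(eN/k)^k$ sets $I$, using $k\log(eN/k)\ge\log N$.

By (10), the $k$-th largest squared correlation is at most $C\log(eN/k)\|\mathbf v\|^2$. Hence
$$\max_{j\notin\Gamma_n}|\langle\phi_j,\mathbf v\rangle|\le C\sqrt{\log N}\|\mathbf v\|,\qquad
\sum_{j\notin\Gamma_n}\langle\phi_j,\mathbf v\rangle^4\le CN\|\mathbf v\|^4. \tag{11}$$

Second, if $1-\alpha\le ch^2$, then
$$|\Gamma_{n+1}\setminus\Gamma_n|\le hN. \tag{12}$$
Under S1 and S2, the correlations of the new elements with $\mathbf r_n$ have magnitudes within a factor $\alpha$ of each other. For $k$ independent normal variables, this has probability at most $k(C(1-\alpha))^{k-1}$. Take $k=\lceil hN\rceil$. Lemma 2 and a union bound give a failure probability of at most
$$N^C(C/h)^k(1-\alpha)^{(k-1)/2}\longrightarrow0.$$
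Under S3, ties have probability zero by Lemma 2 with $k=2$ and $p=0$, so (12) is immediate.

### C. All Iterations in Range Are Cushioned

Iteration $0$ is cushioned. Suppose that iterations $0,\dots,n$ are in range and cushioned.

The vector $\boldsymbol\rho_{m-1}-\boldsymbol\rho_m$ is the projection of $\boldsymbol\rho_{m-1}$ onto the span of $\Phi_{\Gamma_m}$. By (3), (10) and (12), for $m\le n$,
$$d_m^2\le\frac CN\|\Phi_{\Gamma_m\setminus\Gamma_{m-1}}^T\boldsymbol\rho_{m-1}\|^2\le C\omega N^2 .$$
With (9), this gives T2 for $m\le n$.

The columns outside $\Gamma_{m+1}$ have correlations with $\mathbf r_m$ below $\lambda_{m+1}$. Hence, for small $h$,
$$\sqrt N\lambda_{m+1}\ge\|\Phi^T\boldsymbol\rho_m\|-\|\Phi^T_{\Gamma_{m+1}\setminus\Gamma_m}\boldsymbol\rho_m\|-3\sqrt N\|\mathbf e_m\|\ge c_1N^{3/2}.$$
This gives T1. By (9), (11) and T2,
$$\sum_{m\le n}\sum_{j\notin\Gamma_m}\langle\phi_j,\mathbf e_m\rangle^4\le CN\sum_{m\le n}\|\mathbf e_m\|^4\le C\omega N^5 .$$
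Markov's inequality gives T3, with a single exceptional set for all $m\le n$.

Now let $j\in\mathcal Q$ be non-exceptional. As long as $j\notin\Gamma_m$ and $m\le n$, (4) gives
$$|\langle\phi_j,\mathbf r_m\rangle|\le c_1N/4+\omega^{1/8}N\le\lambda_{m+1}/2 .$$
So $j\notin\Gamma_{n+1}$ and $\|\phi_j\|_{n+1}\le1/2$. Together with the noise, these indices carry energy at least $2c_0-C\omega^{1/2}\ge c_0$. Iteration $n+1$ is therefore cushioned, and Lemma 3 follows by induction. ∎

### D. Proof of Theorem 2

Apply Lemma 3 with $h\le\varepsilon$. Only the bound under S2 remains to be shown.

Let $u_n=\max_{j\notin\Gamma_n}|\langle\phi_j,\mathbf r_n\rangle|$. In range, T1 gives $u_n\ge cN$. By (11),
$$u_0\le CN\sqrt{\log N},\qquad u_n\le\alpha u_{n-1}+C\sqrt{\log N}\,\|\mathbf r_n-\mathbf r_{n-1}\|.$$
If iteration $L\ge1$ is in range, sum over $n\le L$ and use (9) with Cauchy–Schwarz:
$$c(1-\alpha)LN\le(1-\alpha)\sum_{n<L}u_n\le CN\sqrt{\log N}\,(1+\sqrt L).$$
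Hence $L\le C(1-\alpha)^{-2}\log N$. ∎

## APPENDIX IV
## PROOF OF LEMMA 4

Let $b(t)$ be the supremum of $|\tilde Z(t)|$ over the outcomes in the given set of probability one that have $\tilde\tau>t$. This function is lower semicontinuous, and so measurable. Almost surely, $|Z(t)|\le b(t)$ for $t<\tau$, and $|Z(\tau)|\ge b(\tau)$ if $\tau<S$.

For $t<S$, put $F(t)=\sup_{s\le t}(|Z(s)|-b(s))$. Then $\tau>t$ implies $F(t)\le0$, and $\tau\le t$ implies $F(t)\ge0$.

Given $y$ and the increments of $B$ after $\theta(0)$, we can write $F(t)=\max(\xi+A,-\xi+A')$. Here $A,A'$ are fixed and $\xi=B(\theta(0))$ has a density. So $P\{F(t)=0\}=0$. Applying this to all rational $t$ shows that, almost surely, $\tau$ is the first time in $[0,S)$ at which $|Z|\ge b$, and that $\tau=1$ if there is no such time.

By continuity, $|Z(\tau)|\le\liminf_{s\uparrow\tau}b(s)$. A function can lie strictly below its lower limit from the left at only countably many points. As $\tau$ has no atoms in $[0,S]$, we get $|Z(\tau)|=b(\tau)$ almost surely on $\{\tau<S\}$.

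Two greedy rules $\tau,\tau'$ can thus be realised as functions of the same $(y,B)$, with barriers $b,b'$. Let $\mathcal A=\{t<S:b'(t)\le b(t)\}$. If $\tau\in\mathcal A$, then $\tau'\le\tau$. In that case also $\tau'\in\mathcal A$, because $\tau'<\tau$ implies $b'(\tau')\le|Z(\tau')|<b(\tau')$.

Since $\tau$ and $\tau'$ have the same law, the events $\{\tau\in\mathcal A\}$ and $\{\tau'\in\mathcal A\}$ coincide almost surely. On this event the two times are ordered and have the same mean, so they are equal. Exchanging the two rules completes the proof. ∎

## APPENDIX V
## PROOF OF THEOREM 3

### A. Notation and Prerequisites

Take two solutions, and mark the second with primes. Constants in this appendix may depend on both. By Lemma 4, it suffices to show that $\theta=\theta'$ and $Y=Y'$. Multiplying $(y,B)$ by an independent random sign preserves (6) and the greedy property, so we may assume that $\pi$ is symmetric.

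Define
$$m_1(t)=\mathbb E[y\operatorname{sgn}Z(\tau)\mid\tau=t],\qquad m_2(t)=\mathbb E[y^2\mid\tau=t].$$
By Lemma 4 and (6), for almost every $t$,
$$\dot\theta=\frac{b^2}{\delta-t},\qquad \dot Y=\frac{b\,m_1}{E},\qquad \dot E=-m_2. \tag{13}$$

The density of $Z(t)$ is bounded, and $[-b(t),b(t)]$ carries probability at least $1-\delta$. So $b\ge c$. Also, $\int_0^Sb^p\,dt=\mathbb E[|Z(\tau)|^p;\tau\le S]$ is finite for every $p$.

Write $a=\dot\theta/2$ and $v=\dot Y$. For some constant $L$, both solutions satisfy
$$a\ge c,\qquad|\dot Y|\le L\dot\theta,\qquad|Y(0)|\le L\theta(0). \tag{14}$$
Put
$$\Delta=|a'-a|+|v'-v|,\qquad \Xi=(b-b')^2+(m_1-m_1')^2+(m_2-m_2')^2.$$
Then (13) gives
$$\Delta(t)^2\le C(b(t)+b'(t))^2\left(\Xi(t)+\int_0^t\Xi\right). \tag{15}$$

### B. Proof Outline

Let $\kappa(t)\in(0,1/4]$ be any measurable function whose negative powers are all integrable. We prove that, with constants independent of $\kappa$,
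$$\int_0^Se^{-\Lambda}\,\Xi\,dt\le C\int_0^Se^{-\Lambda}\,\kappa\Delta^2dt,\qquad \Lambda(t)=C\int_0^t(a+a'+\kappa^{-C}). \tag{16}$$

Take $\kappa=c(b+b')^{-2}$ with $c$ small. By (15) and the monotonicity of $\Lambda$, the right side of (16) is then at most half the left side. So $\Xi=0$, and the theorem follows from (13).

To prove (16), we discretise the selection, as is done for particle systems with selection in [19]. Keep $Z$ unchanged and take an equally spaced grid $0=t_0<\dots<t_n=S$. At each $t_k$ with $k\ge1$, remove the surviving outcomes with the largest $|Z(t_k)|$, of total probability $S/n$. We call this a *cut*. Do the same for $Z'$.

Every weak limit of the removal times, jointly with $(y,B)$, is a greedy rule, since the ordering property passes to the support of the limit. By Lemma 4, the removal times therefore converge in this sense to $\tau$ and $\tau'$.

Subsection C proves regularity estimates that are uniform in the grid. Subsection D compares the two systems at equal quantiles. Subsection E passes to the limit.

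### C. Regularity

Let $u_y(t,z)$ be the density of $Z(t)$ on survival, given $y$. It is defined for all $|y|\le R$. Between cuts,
$$\partial_tu_y=a\,\partial_z^2u_y-yv\,\partial_zu_y .$$
The densities are uniformly bounded and have uniform Gaussian tails. Put
$$U=\int u_y\,d\pi,\qquad p_y=u_y/U,\qquad \mu=\int yp_y\,d\pi,\qquad \ell_y=\partial_z\log p_y .$$
The function $U$ is even.

**P1** *We have $|\partial_z\log(u_y/u_0)|\le L|y|$, and hence $|\ell_y|\le2LR$.*

At time zero this follows from (14), and cuts preserve it on the remaining support. The density $u_0$ is even and log-concave, since cuts and Gaussian convolution preserve both properties.

Suppose the ratio $u_y/u_0$ equals $F$ just after a cut, or at time zero, and that $\theta,Y$ then change by $\Delta\theta,\Delta Y$. The new ratio is a constant multiple of
$$\mathbb E\big[F(X)\,e^{y\xi\Delta Y/\Delta\theta}\ \big|\ X+\xi=z\big].$$
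Here $X$ has density proportional to the old $u_0$, and $\xi\sim N(0,\Delta\theta)$ is independent.

Efron's theorem [20] states that, for independent $X,\xi$ with log-concave densities, $\mathbb E[\Psi(X,\xi)\mid X+\xi=z]$ is non-decreasing in $z$ whenever $\Psi$ is non-decreasing in each argument. By (14), our integrand times $e^{L|y|(X+\xi)}$ is non-decreasing in each argument. The same integrand times $e^{-L|y|(X+\xi)}$ is non-increasing in each. This proves P1.

**P2** *If $\int_{|z|}^\infty U\ge\kappa$, then $u_y(t,z)\ge c\kappa^3$ and $|\partial_z^ju_y(t,z)|\le C\kappa^{-3j/2}$ for $j=1,2$.*

Take $z\ge0$. By (14), the Cameron–Martin formula and Cauchy–Schwarz, the path laws for different coefficients satisfy $P_{y'}(\mathcal A)\le CP_y(\mathcal A)^{1/2}$ for every event $\mathcal A$. So, for each $y$, the event of surviving with $|Z(t)|\ge z$ has probability at least $c\kappa^2$.

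By the Gaussian tail bound, there is then a point $z_1$ with
$$z\le|z_1|\le C\sqrt{\log(1/\kappa)},\qquad u_y(t,z_1)\ge c\kappa^2/\sqrt{\log(1/\kappa)}.$$
Since $u_0(t,z)\ge u_0(t,z_1)$, P1 gives the lower bound.

Since $U\le C$, there is a $d=c\kappa$ such that the mass to the right of $z+2d$ is at least $\kappa/2$. Suppose a cut had been made at a level at most $z+d$ during the last $c'\kappa^3$ units of the clock $\theta$. For small $c'$, Chebyshev's inequality would make that mass smaller than $\kappa/2$. So there was no such cut.

In the variables $(\theta,z-yY)$, the function $u_y$ is therefore a bounded solution of the heat equation in a backward parabolic cylinder of radius $c\kappa^{3/2}$. If the cylinder reaches before time zero, extend $u_y$ by the $N(yY(0),\theta)$ density. The interior derivative estimates for the heat equation complete the proof of P2.

### D. Comparison at Equal Quantiles

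Label the point $z$ by $s=\int_0^zU$. The labels fill an interval centred at zero whose length is the surviving mass, so this interval is the same for both systems. Regard all quantities as functions of $(t,s)$, and drop the subscript $y$. We have $\partial_s=U^{-1}\partial_z$. Between cuts, direct differentiation gives
$$\partial_tz=v\mu-a\,\partial_sU,\qquad \partial_tp=\partial_s(UpQ),\qquad Q=a\ell-v(y-\mu). \tag{17}$$

Define
$$W=\int(z-z')^2ds,\qquad H=\iint(\sqrt p-\sqrt{p'})^2\,d\pi\,ds,$$
$$w=U'/U,\qquad D=w+w^{-1}-2,\qquad A^2=\int\sqrt{pp'}\,(\ell-\ell')^2d\pi .$$
We will use the elementary bounds
$$|w-1|\le D+\sqrt D,\qquad(\mu-\mu')^2\le4R^2\int(\sqrt p-\sqrt{p'})^2d\pi.$$

The integrations by parts below are carried out on compact label intervals, which are then enlarged. The boundary terms vanish in the limit. Indeed, let $G$ be the distance of a label from the nearer end of the label interval. Then $|z|+|z'|\le C\sqrt{\log(e/G)}$. Also $U+U'=O(\sqrt G)$, locally uniformly between cuts, because both densities are Lipschitz there.

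The functionals $W$ and $H$ are symmetric in the two systems. At a given time, we may therefore assume $a\le a'$. Write $Q'=\tilde Q+F$, where
$$\tilde Q=a\ell'-v(y-\mu'),\qquad F=(a'-a)\ell'-(v'-v)(y-\mu').$$
By P1 and (14), $|Q|+|\tilde Q|\le Ca$ and $|F|\le C\Delta$. Moreover, $\int p'F\,d\pi=0$.

*Terms with common coefficients $a,v$.* By (17), their contribution to $\dot W$ is
$$-2a\int D\,ds+2v\int(z-z')(\mu-\mu')\,ds\le-2a\int D\,ds+Ca(W+H). \tag{18}$$
Their contribution to $\dot H$ is $-\frac12\iint\sqrt{pp'}\,\mathcal B\,d\pi\,ds$, where
$$\begin{aligned}
\mathcal B&=\left(\frac\ell U-\frac{\ell'}{U'}\right)(UQ-U'\tilde Q)\\
&=(\ell-\ell')(Q-\tilde Q)-D\ell'Q-(w-1)(\ell\tilde Q-\ell'Q).
\end{aligned}$$
Here $Q-\tilde Q=a(\ell-\ell')+v(\mu-\mu')$, and
$$|\ell\tilde Q-\ell'Q|\le Ca\min\{1,\ |\ell-\ell'|+|\mu-\mu'|\}.$$
Young's inequality gives $\mathcal B\ge\frac a2(\ell-\ell')^2-Ca\big(D+(\mu-\mu')^2\big)$. The contribution to $\dot H$ is thus at most
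$$-\frac a4\int A^2ds+Ca\int D\,ds+CaH. \tag{19}$$

*Terms due to the difference of the coefficients.* In $\dot W$ and $\dot H$, these are respectively
$$2\int(z-z')\big[(a'-a)\partial_sU'-(v'-v)\mu'\big]ds,\qquad
\iint\big(1-\sqrt{p/p'}\big)\,\partial_s(U'p'F)\,d\pi\,ds.$$
Take a cut-off $\chi(s)\in[0,1]$ that vanishes for $G\le\kappa$, equals one for $G\ge2\kappa$, and has slope at most $1/\kappa$. Inside both derivatives, split $U'=\chi U'+(1-\chi)U'$.

By P2,
$$|\partial_s(\chi U')|\le C\kappa^{-C},\qquad |\partial_s(\chi U'p'F)|/\sqrt{p'}\le C\kappa^{-C}\Delta.$$
The parts containing $\chi$, together with the term in $\mu'$, therefore contribute at most
$$C\kappa^{-C}\Delta\sqrt{W+H}. \tag{20}$$

Integrating the remaining parts by parts gives
$$-2(a'-a)\int(1-\chi)(w-1)\,ds,\qquad
\frac12\iint(1-\chi)\sqrt{pp'}\,(w\ell-\ell')F\,d\pi\,ds.$$
Let $\mathcal D=W+c_*H$, with a small constant $c_*$. The contribution of these last terms to $\dot{\mathcal D}$ is at most
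$$\int(1-\chi)\Big[-2(a'-a)(w-1)+Cc_*\Delta\big(A+|w-1|\big)\Big]ds. \tag{21}$$

If $w\le2$, then $|w-1|\le\sqrt{2D}$. If $w>2$, use $w-1\le2D$ and $\Delta\le Ca+C(a'-a)$. For small $c_*$, the part containing $(a'-a)(w-1)$ is then cancelled by the first term of the bracket. In both cases, the bracket is at most
$$C\Delta(A+\sqrt D)+Cc_*aD.$$

*Combination.* Fix $c_*$ so small that (18) absorbs all terms $Cc_*aD$ and leaves $-a\int D\,ds$. Since $a\ge c$, this term and the negative term in (19) absorb $C\Delta(A+\sqrt D)$, at the cost of $C\Delta^2$ on the support of $1-\chi$. That support has length at most $4\kappa$. Applying Young's inequality to (20) as well, we obtain, between cuts,
$$\dot{\mathcal D}\le C(a+a'+\kappa^{-C})\,\mathcal D+C\kappa\Delta^2. \tag{22}$$

### E. The Cuts and the Limit

A cut removes the same labels from both systems and leaves $z,p,z',p'$ unchanged at the other labels. So $\mathcal D$ drops by the integral $\mathcal R_k$ of its integrand over the removed labels. By dominated convergence, $\mathcal D$ has no other jumps. Since $\mathcal D(0)=0$, (22) yields
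$$\sum_ke^{-\Lambda(t_k)}\mathcal R_k\le C\int_0^Se^{-\Lambda}\kappa\Delta^2dt. \tag{23}$$

For $t\in(t_{k-1},t_k]$, let $\mathbf m_n(t)$ be the vector $\big(z,\int yp\,d\pi,\int y^2p\,d\pi\big)$ at the label $(1-t)/2$, evaluated just before the cut at $t_k$. By symmetry and Cauchy–Schwarz,
$$\mathcal R_k\ge c\int_{t_{k-1}}^{t_k}\|\mathbf m_n-\mathbf m_n'\|^2dt .$$

The functions $\mathbf m_n$ are bounded in $L^2$. The integral of $\mathbf m_n$ up to a grid point is the expectation of $(|Z|,\ y\operatorname{sgn}Z,\ y^2)$ at the removal time, over the outcomes removed so far. The convergence of the removal times, with $Z(\tau)\ne0$, therefore implies that $\mathbf m_n\to(b,m_1,m_2)$ weakly in $L^2$. The same holds for the primed system.

Weak lower semicontinuity of the norm turns (23) into (16). ∎

## APPENDIX VI
## PROOFS OF THEOREM 1 AND COROLLARY 1

### A. Limits of Realisations

Fix $\varepsilon$. Consider a sequence of realisations with $N\to\infty$, along which the algorithm and $\alpha$ may vary. Call it *regular* if the following hold.

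- $\Omega$ holds, and the errors in (5) tend to zero.
- The conclusions of Lemma 3 hold with $h\to0$.
- The empirical law of $(y_j,B_j)$ converges weakly to the law of $(y,B)$, and the empirical fourth moments of $\sup_{[0,C]}|B_j|$ stay bounded.

Along a regular sequence, the $\theta_k$ are bounded. By (5), so are $N^{-1}\sum_l\zeta_l^2$ and the $Y_k$. Then (4) gives $|\zeta_l|\le\sup|B_{i_l}|+C$. By (5) and Cauchy–Schwarz, $\theta_k$ and $Y_k$ are asymptotically equicontinuous as functions of $k/N$.

Put $\tau_j=l/N$ if $j=i_l$ with $l\le k_*$, and $\tau_j=1$ otherwise. Pass to a subsequence along which

- $k_*/N$ converges to some $t_*$;
- $\theta_k$ and $Y_k$ converge uniformly to continuous functions on $[0,t_*]$;
- the empirical law of $(y_j,B_j,\tau_j)$ converges to the law of some $(y,B,\tau)$.

Then $P\{\tau\le t\}=t$ for $t\le t_*$, and $E(t)\ge\varepsilon$ there. Uniform integrability turns (5) into (6). The algorithm eventually leaves the range, so either $t_*=T$ or $E(t_*)=\varepsilon$.

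It remains to check the ordering property. Let iteration $n$ be in range, with $k=|\Gamma_n|$. Let $i\in\Gamma_{n+1}\setminus\Gamma_n$ and $j\notin\Gamma_{n+1}$ be non-exceptional. Then $|\langle\phi_i,\mathbf r_n\rangle|>|\langle\phi_j,\mathbf r_n\rangle|$, so T3 and (4) give
$$|B_i(\theta_k)+y_iY_k|\ge|B_j(\theta_k)+y_jY_k|-o(1).$$

Every point in the support of the limit law is a limit of non-exceptional triples $(y_j,B_j,\tau_j)$. Also, each of these iterations selects $o(N)$ elements. Any two support points with $\tau<\min(\tilde\tau,t_*)$ therefore satisfy $|Z(\tau)|\ge|\tilde Z(\tau)|$. The limit is thus a solution on $[0,t_*]$.

### B. Proof of Theorem 1

By Lemmas 1 and 3, OMP provides regular sequences for every $\varepsilon$. By Theorem 3, the resulting solutions agree wherever they overlap. They define a solution either on $[0,T]$, or up to a time $t_0\le T$ at which $E$ tends to zero. So (7) and the convention following it define $\varrho$ and $\pi_t$.

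By (2), every least squares residual satisfies $\|\boldsymbol\rho\|^2\le9N^2E(\Gamma)$. In the limit,
$$\varrho(t)\le9E(t)/(\delta E_0). \tag{24}$$

Now take any regular sequence. By Theorem 3, every subsequential limit agrees with the solution just defined. By T2,
$$\|\mathbf r_n\|^2/\|\mathbf x\|^2=\theta_0/\theta_{|\Gamma_n|}+o(1)$$
in range. Both differences in (1) therefore tend to zero, uniformly over the iterations in range.

Suppose a later iteration has at most $TN$ elements. Then its uncaptured energy is below $\varepsilon$, and that of the last iteration in range is $\varepsilon+o(1)$. Residual norms do not increase, so $\|\mathbf r_n\|^2\le(9\varepsilon+o(1))N^2$. The limit curve has $E(t)\le\varepsilon+o(1)$ at such an iteration, and (24) applies.

In addition, the two measures compared in (1) then have the same mass, and both have second moment at most $\varepsilon+o(1)$. Hence both differences in (1) are eventually bounded by a quantity that tends to zero with $\varepsilon$. Choose $\varepsilon$ so that this quantity is below $\eta$.

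If the theorem were false, there would be algorithms with parameters $\alpha_m\to1$ for each of which the probability of violating (1) does not tend to zero. By Lemmas 1 and 3 and the law of large numbers, we could choose, for each $m$, a large $N$ and a violating realisation so that these form a regular sequence. This contradicts the preceding paragraphs. ∎

### C. Proof of Corollary 1

Since $\sigma=0$, we have $\|\hat{\mathbf y}_n-\mathbf y\|^2\ge NE(\Gamma_n)$. Part 2 follows from Theorem 1 with $f(y)=y^2$.

For part 1, apply Theorem 1 with this $f$ and accuracy $\varepsilon$, and let $n$ be the last iteration in range. By Theorem 2, the next iteration adds at most $\varepsilon N$ elements. So either $E(\Gamma_n)\le(1+R^2)\varepsilon$, or $|\Gamma_n|\ge(T-\varepsilon)N$. In the second case the same energy bound follows from Theorem 1, because $E(T)=0$ and $E$ is $R^2$-Lipschitz.

By (1) and (24), $\|\mathbf r_n\|^2\le C'\varepsilon N^2$, where $C'$ does not depend on $\varepsilon$. Finally, (2) and (3) give
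$$\|\hat{\mathbf y}_n-\mathbf y\|\le\sqrt{NE(\Gamma_n)}+\frac{\|\mathbf r_n\|+3N\sqrt{E(\Gamma_n)}}{c\sqrt N},$$
again with $c$ independent of $\varepsilon$. For small $\varepsilon$, the right side is at most $\sqrt{\eta N}$. ∎
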